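# Valid and Optimal Unit-level Novelty Detection for Hierarchical Data without Score Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a unit is scored against its own group, outliers can make their normal neighbours look anomalous. Kim & Cho (2026) control the unit-level false discovery rate (FDR) by assuming that this does not occur, and only under sample splitting. We remove both restrictions. Given a family of possible inlier sets, such as a bound on the number of outliers per group, we construct compound e-values for arbitrary scores and arbitrary outlier values, in the split, full and group-wise conformal regimes. We then determine the largest asymptotic power that any valid procedure can guarantee in this model. A linear program attains this value for all reference and test distributions, while controlling the FDR in finite samples. Two examples show that the earlier procedures can have FDR above 0.79 at level 0.1, and that some restriction on the inlier sets is unavoidable.

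**Keywords:** novelty detection, hierarchical data, compound e-values, swamping, maximin power.

## 1 Introduction

Novelty detection compares new observations with a clean reference sample and reports those that do not fit. For independent observations, conformal inference does this with distribution-free control of the false discovery rate (FDR) (Bates et al., 2023). Industrial measurements, however, often come in groups. The cells of a battery module share operating conditions, so a faulty cell may be recognizable only by comparison with the rest of its module. That comparison is itself exposed to contamination: a few faulty cells can move the estimated center and make healthy cells look abnormal. Robust statistics calls this effect swamping (Davies & Gather, 1993).

The closest work is Kim & Cho (2026), who adapt the hierarchical e-values of Lee & Ren (2025) to novelty detection. Their unit-level theorem requires sample splitting and an almost sure inequality between the observed scores and unobserved scores computed from a repaired group. They leave unit-level guarantees for the full and group-wise regimes open. A similar obstacle appears in image anomaly localization. There, Khazem (2026) assumes that defects do not stochastically inflate the scores of normal locations, and reports FDR violations for nonlocal scores.

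This paper makes two contributions. First, we obtain unit-level FDR control with no stability condition on the score, in all three regimes, and for outliers that may depend arbitrarily on their group (Theorem 2.1). The analyst specifies only which sets of units may be the inliers of a group. Second, we solve the corresponding power problem. We identify a constant $\Gamma$ such that, with $m$ test groups, no valid procedure can guarantee more than $\Gamma+\sqrt{2\pi/m}$ expected true discoveries per unit (Theorem 2.3). A single procedure is valid in finite samples and attains $\Gamma$ asymptotically, without regularity conditions (Theorems 2.2 and 2.4).

Several ingredients come from earlier work. Our validity criterion is a form of the e-closure principle (Xu et al., 2025) that separates over groups. We use conformal e-values (Vovk, 2020), leave-one-group-out thresholds (Lee & Ren, 2025) and symmetric full-data training (Lee et al., 2026). Optimal FDR procedures for a known two-group model, and the role of randomization in them, are studied by Heller & Rosset (2021) and Nie & Wu (2023). Arguments based on observationally equivalent models appear in Roquain & Verzelen (2022) and in *Robust selection under partially identified label shift* (2026). In our problem, the equivalent models are determined by overlapping marginals of an unknown joint law.

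Section 2 presents the procedures and their guarantees, Section 3 gives the two examples, and Section 4 discusses limitations. The proofs are collected in Appendix A.

## 2 Unit-level novelty detection in contaminated groups

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, $a_+=a\vee0$, and $I(\cdot)$ for an indicator. For $z=(x_1,\dots,x_K)$ and $N\subseteq[K]$, let $z_N=(x_j)_{j\in N}$. If $Z\sim P$, then $P_N$ is the law of $Z_N$, and $P_Nh=\int h\,dP_N$. All functions are measurable.

### 2.1 Problem setup

We observe reference groups $Z_1,\dots,Z_n$ and test groups $Z_{n+1},\dots,Z_{n+m}$. Each group $Z_k=(X_{k,1},\dots,X_{k,K})$ consists of $K$ units in a standard Borel space $\mathcal X$. Test group $i$ has an unknown, nonrandom set $N_i\subseteq[K]$ of inliers. For an unknown law $P$ on $\mathcal X^K$, we assume that

$$
Z_1,\dots,Z_{n+m}\text{ are independent},\qquad Z_k\sim P\quad(k\in[n]),\qquad Z_{n+i,N_i}\sim P_{N_i}\quad(i\in[m]). \tag{1}
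$$

The outliers are unrestricted, and the units of a group need not be exchangeable. The mixture model of Kim & Cho (2026), with groups generated independently, is a special case. In it, the inliers of a group are i.i.d. from a random law $P_0\sim\Pi_0$, and its outliers are i.i.d. from a random law $P_1\sim\Pi_1$.

Let $L=mK$, let $\mathcal H_0=\{(i,j):j\in N_i\}$, and let $\mathcal H_1$ be its complement in $[m]\times[K]$. A rejection set $\mathcal R$ is assessed by

$$
\mathrm{FDR}(\mathcal R)=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1}\right],\qquad \mathrm{TD}(\mathcal R)=\frac{\mathbb E|\mathcal R\cap\mathcal H_1|}{L}.
$$

Fix $\alpha\in(0,1)$ and a family $\mathcal N$ of subsets of $[K]$ with $[K]\in\mathcal N$. A possibly randomized procedure is *$\mathcal N$-valid* if its FDR is at most $\alpha$ whenever (1) holds with all $N_i\in\mathcal N$. The main example is $\mathcal N_r=\{N:|N|\ge K-r\}$, which allows up to $r$ outliers per group. Our theorems cover every family, including the unrestricted family $\mathcal N_K$.

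For comparison, let $S_{n+i,j}$ be the observed scores, and let $S^*_{n+i,j}$ be the scores obtained after replacing the outliers by fresh inliers. Theorem 2.2 of Kim & Cho (2026) validates their split conformal e-values provided that, almost surely,

$$
\sum_{j\in N_i}I(S_{n+i,j}\ge t)\le\sum_{j=1}^KI(S^*_{n+i,j}\ge t)\le\sum_{j=1}^KI(S_{n+i,j}\ge t)+\epsilon\quad\text{for all }t\ge T_{\min}. \tag{2}
$$

Here $\epsilon$ and $T_{\min}$ are constants used by their procedure. We use neither inequality.

### 2.2 Multiple testing with compound e-values

Nonnegative statistics $e_a$, $a\in[m]\times[K]$, are *compound e-values* if $\sum_{a\in\mathcal H_0}\mathbb E[e_a]\le L$. The eBH procedure finds the largest $k\ge1$ such that at least $k$ of them reach $L/(\alpha k)$, and rejects those that do. If there is no such $k$, it rejects nothing. U-eBH applies eBH to $e_a/U$, where $U\sim\mathrm{Unif}(0,1)$ is independent of the data.

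**Lemma 2.1** (Wang & Ramdas, 2022; Ignatiadis et al., 2024; Xu & Ramdas, 2025). *Applied to compound e-values, eBH and U-eBH have FDR at most $\alpha$.*

For optimality we use a different last step, which we call the *level-set rule*:

$$
F_e(t)=\frac\alpha L\sum_b(e_b\wedge t),\qquad \mathcal R_{\rm LS}=\{a:F_e(e_a)\ge U\}. \tag{3}
$$

It contains the U-eBH set for the same $U$. Randomized improvements of this kind are studied by Bai & Ramdas (2026) and Bose & Bartroff (2026). We claim no novelty for this step and prove its validity for completeness.

**Lemma 2.2.** *Applied to compound e-values, the level-set rule has FDR at most $\alpha$.*

### 2.3 Budgets for inlier sets

A contaminated group is not exchangeable with the reference groups, but its restriction to $N_i$ is exchangeable with their restrictions to $N_i$. We therefore assign an allowance to every candidate for $N_i$, and require the e-values to respect all the allowances at once.

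**Definition 2.1** (Budget). *Real-valued statistics $\beta_{i,N}$, $i\in[m]$, $N\in\mathcal N$, form a budget if $\mathbb E[(\sum_i\beta_{i,N_i})_+]\le m$ whenever (1) holds with all $N_i\in\mathcal N$. A nonnegative array $(e_{i,j})$ is within budget if*

$$
\sum_{i=1}^m\max_{N\in\mathcal N}\Big\{\frac1K\sum_{j\in N}e_{i,j}-\beta_{i,N}\Big\}\le0. \tag{4}
$$

**Lemma 2.3.** *An array that is almost surely either zero or within budget consists of compound e-values, however it depends on the data.*

Unlike (2), condition (4) can be checked from the data. Individual allowances may be negative, and a surplus in one group may pay for a deficit in another.

### 2.4 Subset conformal unit-level novelty detection

Fix a calibration set $\mathcal I\subseteq[n]$ and put $\mathcal I_i=\mathcal I\cup\{n+i\}$. For each $i\in[m]$ and each nonempty $N\in\mathcal N$, we fit a score function $s^{i,N}$ and a threshold $T_{i,N}$ according to the following rule.

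> **(S)** The pair $(s^{i,N},T_{i,N})$ depends on the data only through the multiset $\{Z_{k,N}:k\in\mathcal I_i\}$ and the groups $Z_k$ with $k\notin\mathcal I_i$.

The scores are $S^{i,N}_{k,j}=s^{i,N}(X_{k,j},Z_{k,N})$ for $k\in\mathcal I_i$ and $j\in N$. An example is the Mahalanobis distance from $X_{k,j}$ to a trimmed mean of $Z_{k,N}$. Rule (S) constrains the algorithm and not the distribution. It permits data-driven model selection, and it covers the three regimes:

- **Split:** fit the score on the reference groups outside $\mathcal I$.
- **Full:** take $\mathcal I=[n]$ and fit the score symmetrically on $\{Z_{k,N}:k\in[n+m]\}$.
- **Group-wise:** take $\mathcal I=[n]$ and fit the score symmetrically on $\{Z_{k,N}:k\in\mathcal I_i\}$.

Each unit receives its least favourable value over the candidate sets that contain it:

$$
e_{i,j}=\min_{N\in\mathcal N:\,j\in N}\ \frac{K(|\mathcal I|+1)\,I(S^{i,N}_{n+i,j}\ge T_{i,N})}{1\vee\sum_{k\in\mathcal I_i}\sum_{l\in N}I(S^{i,N}_{k,l}\ge T_{i,N})}. \tag{5}
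$$

A threshold satisfying (S) can be chosen as in Lee & Ren (2025). For $k\ne i$, let $\underline S_{k,l}$ be the minimum of $s^{i,N}(X_{n+k,l},Z_{n+k,N'})$ over the sets $N'\in\mathcal N$ containing $l$. Given a tuning level $\tilde\alpha$, let $T_{i,N}$ be the smallest $t$, among the scores appearing below, such that

$$
\frac{m-1}{|\mathcal I|+1}\cdot\frac{\sum_{k\in\mathcal I_i}\sum_{l\in N}I(S^{i,N}_{k,l}\ge t)}{1\vee\sum_{k\in[m]\setminus\{i\}}\sum_{l=1}^KI(\underline S_{k,l}\ge t)}\le\tilde\alpha .
$$

If there is none, set $T_{i,N}=\infty$.

> **Algorithm 1** Subset conformal unit-level novelty detection (SUB-UND)
>
> **Input:** Data, family $\mathcal N$, calibration set $\mathcal I$, level $\alpha$.
>
> 1. Fit $s^{i,N}$ and $T_{i,N}$ according to (S).
> 2. Compute the e-values (5).
>
> **Output:** The eBH, U-eBH or level-set rejection set.

**Theorem 2.1.** *Assume (1) and (S). For every $i$ with $N_i\in\mathcal N$, the statistics (5) satisfy*

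$$
\sum_{j\in N_i}\mathbb E[e_{i,j}]\le K,
$$

*whatever the inlier sets of the other groups. In particular, SUB-UND is $\mathcal N$-valid for every score in the split, full and group-wise regimes.*

If $\mathcal N$ is misspecified, the theorem still bounds by $\alpha$ the expected proportion of rejections that are inliers of groups with $N_i\in\mathcal N$. The computation is modest for small groups. For modules of $K=11$ cells, $\mathcal N_3$ has 232 members, and the full regime needs one score fit per member.

In the mixture model, the same proof allows unequal nonrandom group sizes. One compares $Z_{n+i,N}$ with the first $|N|$ units of each calibration group that is large enough, and replaces $K$ in (5) by the size of test group $i$.

### 2.5 Unit-level novelty detection by linear programming

SUB-UND satisfies (4) one group at a time. To reach optimal power, we share the budget across groups and optimize it jointly with the e-values.

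A *witness* is a family $g=(g_N)_{N\in\mathcal N}$ of bounded functions $g_N:\mathcal X^N\to\mathbb R$. Its contrasts are

$$
D_{i,N}(g)=g_N(Z_{n+i,N})-\frac1n\sum_{k=1}^ng_N(Z_{k,N}).
$$

They have mean zero when $N=N_i$. Fix $B>0$ and a dictionary of witnesses $h^1,\dots,h^p$ with values in $[-1,1]$. The dictionary may be learned from separate data. Put

$$
\mathcal G=\Big\{\sum_{l=1}^p\theta_lh^l:\|\theta\|_1\le B\Big\},\qquad \rho=\sqrt{\frac1m+\frac1n},\qquad \delta=B\rho\sqrt{2\log(2p)}.
$$

We maximize

$$
\frac1m\sum_{i=1}^m\min_{N\in\mathcal N}\Big\{\frac1K\sum_{j\notin N}F_e(e_{i,j})+D_{i,N}(f)\Big\} \tag{6}
$$

over all nonnegative arrays $e$ and all $f,g\in\mathcal G$, subject to

$$
\frac\alpha L\sum_{i,j}e_{i,j}\le1,\qquad \sum_{i=1}^m\max_{N\in\mathcal N}\Big\{\frac1K\sum_{j\in N}e_{i,j}-\frac{1+D_{i,N}(g)}{1+\delta}\Big\}\le0. \tag{7}
$$

The witness $g$ bounds the false discoveries from above, and $f$ bounds the true discoveries from below. Negative allowances let the data limit how many groups can have a given inlier set. They play the role of null-proportion estimation (Storey, 2002).

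The objective is concave and piecewise linear, and the feasible set is a polytope containing zero. The problem is therefore a linear program of size polynomial in $m$, $K$, $p$ and $|\mathcal N|$. We denote its value by $\hat\Gamma$. For definiteness, we take the maximizer whose array and coefficients have the smallest Euclidean norm.

> **Algorithm 2** Linear programming unit-level novelty detection (LP-UND)
>
> **Input:** Data, family $\mathcal N$, dictionary $h^1,\dots,h^p$, radius $B$, level $\alpha$.
>
> 1. Maximize (6) subject to (7).
> 2. Draw $U\sim\mathrm{Unif}(0,1)$.
>
> **Output:** The set (3) for the maximizing array.

**Theorem 2.2.** *Assume (1) with all $N_i\in\mathcal N$. For all $n,m,p,B$, the maximizing array consists of compound e-values. LP-UND satisfies $\mathrm{FDR}\le\alpha$ and $\mathrm{TD}\ge\mathbb E[\hat\Gamma]-\delta$.*

### 2.6 Optimal power

To study power, let the pairs $(N_i,Z_{n+i})$ be i.i.d. and independent of the reference data. Write $M$ for the law of $Z_{n+i}$, and $\xi_N(z)=\mathbb P(N_i=N\mid Z_{n+i}=z)$ for $N\in\mathcal N$. Model (1) holds conditionally on the inlier sets exactly when

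$$
\int\xi_N(z)\{h(z_N)-P_Nh\}\,M(dz)=0\quad\text{for all }N\in\mathcal N\text{ and all bounded }h. \tag{8}
$$

Let $\Xi$ be the set of all $\xi=(\xi_N)_{N\in\mathcal N}$ that satisfy (8), with $\xi_N\ge0$ and $\sum_N\xi_N=1$. We consider any pair $(P,M)$ for which $\Xi$ is nonempty. All members of $\Xi$ give the same law to the data. The power that a procedure can guarantee at $(P,M)$ is therefore $\inf_{\xi\in\Xi}\mathrm{TD}_\xi$.

Represent a unit by $u=(z,j)$, with law $\mu=M\otimes\mathrm{Unif}[K]$. Its probability of being an inlier is $\ell_\xi(z,j)=\sum_{N\ni j}\xi_N(z)$. For $w\ge0$, define

$$
V(w)=\sup_{\xi\in\Xi}\int w\,\ell_\xi\,d\mu,\qquad \phi_w(u)=\int w(u)\wedge w(u')\,\mu(du'),\qquad \Phi(w,\xi)=\int(1-\ell_\xi)\phi_w\,d\mu,
$$

and

$$
\mathcal W=\Big\{w\ge0:\int w\,d\mu\le1,\ V(w)\le\alpha\Big\},\qquad \Gamma=\sup_{w\in\mathcal W}\ \inf_{\xi\in\Xi}\Phi(w,\xi). \tag{9}
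$$

For example, rejecting all units in a region $\mathcal A$ corresponds to $w=I_{\mathcal A}/\mu(\mathcal A)$ and $\phi_w=I_{\mathcal A}$. In that case $V(w)$ is the largest inlier fraction of $\mathcal A$ that is compatible with $(P,M)$. A general $w$ corresponds to a random choice among nested regions.

The first result bounds every valid procedure, whether or not it uses scores or e-values.

**Theorem 2.3.** *For all $n,m$ and every $\mathcal N$-valid procedure $\mathcal R$, there is $w\in\mathcal W$ such that*

$$
\mathrm{TD}_\xi(\mathcal R)\le\Phi(w,\xi)+\sqrt{2\pi/m}\qquad\text{for all }\xi\in\Xi.
$$

*In particular, $\inf_{\xi\in\Xi}\mathrm{TD}_\xi(\mathcal R)\le\Gamma+\sqrt{2\pi/m}$.*

The link between (9) and the linear program is a duality formula. Define

$$
H(w,g)=\int\max_{N\in\mathcal N}\Big\{\frac1K\sum_{j\in N}w(z,j)-g_N(z_N)+P_Ng_N\Big\}M(dz),\qquad J(w,f)=\int\phi_w\,d\mu-H(\phi_w,f).
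$$

Fix a countable algebra that generates the $\sigma$-field of $\mathcal X$. Consider the witnesses in which one component is the indicator of a rectangle with sides in this algebra, and all other components vanish. We call an enumeration of them, with repetitions allowed, the *rectangle dictionary*. Its linear span is denoted by $\mathcal G_\infty$.

**Lemma 2.4.** *For bounded $w\ge0$, every witness satisfies $H(w,g)\ge V(w)$, and $V(w)=\inf_{g\in\mathcal G_\infty}H(w,g)$. Consequently, $\inf_{\xi\in\Xi}\Phi(w,\xi)=\sup_{f\in\mathcal G_\infty}J(w,f)$.*

Thus budgets that add over groups lose nothing in the limit.

**Theorem 2.4.** *Let $\mathcal R_{\rm LP}$ be the output of LP-UND.*

*(a) Take any dictionary. Suppose that $0\le w\le A$ and $f,g\in\mathcal G$ satisfy $\int w\,d\mu\le1$ and $H(w/\alpha,g)\le1$. Then, for all $n,m$,*

$$
\inf_{\xi\in\Xi}\mathrm{TD}_\xi(\mathcal R_{\rm LP})\ge J(w,f)-2\delta-\big(3A/\alpha+8B\sqrt K\big)\rho .
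$$

*(b) Take the first $p=n\wedge m$ elements of the rectangle dictionary and $B=(n\wedge m)^{1/4}$. Then, for every $(P,M)$ with $\Xi\neq\emptyset$,*

$$
\lim_{n,m\to\infty}\ \inf_{\xi\in\Xi}\mathrm{TD}_\xi(\mathcal R_{\rm LP})=\Gamma.
$$

The tuning in (b) does not depend on $P$ or $M$, and $n$ and $m$ may grow at any relative rate. Suppose that a fixed class $\mathcal G$ admits a triple as in (a) with $J(w,f)=\Gamma$. Then no valid procedure improves on the guarantee of LP-UND by more than $O(m^{-1/2}+n^{-1/2})$, whatever the dimension of $\mathcal X$.

## 3 Analytical examples

### 3.1 Two saturated sensors

Condition (2) cannot simply be deleted from the earlier theorem. We show this with the inlier distribution and the score recommended by Kim & Cho (2026).

Let $\mathcal X=\mathbb R^{30}$, $K=10$ and $m=150$. An inlier is $G_k+Y_{k,j}$, where $G_k$ is uniform on $[-3,3]^{30}$, $Y_{k,j}$ is standard normal, and all these variables are independent. The score is $\|x_j-C(z)\|^2$. Here $C(z)$ averages the units whose value of $\hat f_j=\sum_l\exp(-\|x_j-x_l\|^2/2)$ is at least the sixth smallest. This is their trimmed-mean Mahalanobis score with the true within-group covariance. In each test group, two units are stuck at a fixed value $x^\circ$.

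**Proposition 3.1.** *Take $\alpha=0.1$, $\tilde\alpha=0.09$, $\epsilon=1$, at least 119 calibration groups, and any finite $T_{\min}$ determined by the reference data. Each of the three unit-level procedures of Kim & Cho (2026) satisfies*

$$
\liminf_{\|x^\circ\|\to\infty}\mathrm{FDR}>0.79.
$$

### 3.2 The role of an inlier majority

The next result explains why a family $\mathcal N$ has to be specified.

**Proposition 3.2.** *(a) Let $\mathcal X$ be a Polish metric space, let $r<K/2$, and suppose that all $N_i\in\mathcal N_r$. Run SUB-UND with $\mathcal N_r$, $\mathcal I=[n]$, score $s(x,z_N)=\operatorname{diam}(z_N)$, threshold $T_{i,N}=\max_{k\in\mathcal I_i}\operatorname{diam}(Z_{k,N})$, and eBH. Suppose that $|\mathcal H_1|\ge L/\{\alpha(n+1)\}$. Then all outliers are rejected on the event that each outlier is farther than $\max_{k\in[n]}\operatorname{diam}(Z_k)$ from every inlier of its group.*

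*(b) In the mixture model, let $P_0$ and $P_1$ be independent draws from the same $\Pi_0$. If both $N_i$ and $[K]\setminus N_i$ belong to $\mathcal N$ for all $i$, then every $\mathcal N$-valid procedure has $\mathbb P(\mathcal R\ne\emptyset)\le2\alpha$.*

In the example of Section 3.1, part (a) with $r=2$ gives FDR at most 0.1 and power tending to one. Part (b) describes units swapped in from another group. It applies to evenly divided groups as soon as $r\ge K/2$, and to every configuration if $\mathcal N$ is unrestricted. This holds however far the swapped units lie from their hosts, so the threshold $K/2$ in (a) is sharp.

## 4 Discussion

Unit-level FDR control does not require scores to be stable under contamination. It is enough to calibrate each candidate inlier set against the same coordinates of the reference groups. This gives valid full and group-wise procedures. When the resulting allowances are shared across groups and optimized, they also give the best asymptotic power guarantee available to any valid procedure.

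The results have several limitations. The computation grows with $|\mathcal N|$, which can be exponential in $K$. Optimality is relative to model (1), so a procedure valid only in a narrower model may be more powerful. In particular, we do not claim to dominate the earlier procedure on distributions that satisfy (2). The power bounds have additive errors and say little when outliers are very rare. The level-set rule is randomized, although eBH can be applied to the same e-values when a deterministic output is needed. Finally, this study is theoretical, and the choice of dictionary at moderate sample sizes remains to be examined numerically.

## References

Bai, T. & Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. *arXiv:2610.35821*.

Bates, S., Candès, E., Lei, L., Romano, Y., & Sesia, M. (2023). Testing for outliers with conformal p-values. *The Annals of Statistics*, 51(1), 149–178.

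Bose, S. & Bartroff, J. (2026). Optimal certified multiple testing with e-values. *arXiv:2611.01333*.

Davies, L. & Gather, U. (1993). The identification of multiple outliers. *Journal of the American Statistical Association*, 88(423), 782–792.

Heller, R. & Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society Series B*, 83(1), 133–155.

Ignatiadis, N., Wang, R., & Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. *arXiv:2409.19812*.

Khazem, S. (2026). EXCEED: Distribution-free false discovery control for anomaly localization from nominal images only. *arXiv:2612.43145*.

Kim, S. & Cho, S. (2026). Unsupervised conformal novelty detection for hierarchical data. Preprint.

Lee, J., Popov, I., & Ren, Z. (2026). Full conformal novelty detection. *arXiv:2501.02703*.

Lee, Y. & Ren, Z. (2025). Selection from hierarchical data with conformal e-values. *arXiv:2501.02514*.

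Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3), 1269–1283.

Nie, Y. & Wu, Y. (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. *arXiv:2302.06809*.

*Robust selection under partially identified label shift* (2026). *arXiv:2612.14185*.

Roquain, E. & Verzelen, N. (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *The Annals of Statistics*, 50(2), 1095–1123.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 171–176.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society Series B*, 64(3), 479–498.

Vovk, V. (2020). Conformal e-prediction. *arXiv:2001.05989*.

Wang, R. & Ramdas, A. (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society Series B*, 84(3), 822–852.

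Xu, Z. & Ramdas, A. (2025). More powerful multiple testing under dependence via randomization. *arXiv:2305.11126*.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., & Goeman, J. (2025). Bringing closure to false discovery rate control: A general principle for multiple testing. *arXiv:2509.02517*.

## A Proofs

We use three standard bounds.

- **(B1)** An average of $m$ i.i.d. variables in an interval of length $c$ has mean absolute deviation at most $c/(2\sqrt m)$.
- **(B2)** Let each of $Y_1,\dots,Y_q$ be a mean-zero sum of independent terms whose range lengths $c_k$ satisfy $\sum_kc_k^2/4\le\sigma^2$. Then $\mathbb E\max_l|Y_l|\le\sigma\sqrt{2\log(2q)}$. This follows from Hoeffding's lemma.
- **(B3)** The Kolmogorov distance between the empirical and true laws of $m$ i.i.d. real variables exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990). Its mean is therefore at most $\sqrt{\pi/(2m)}$.

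### A.1 Proofs of Lemmas 2.2 and 2.3

Fix the array $e$. The function $F_e$ is continuous and strictly increasing on $[0,\max_be_b]$. Outside a finite set, $F_e'(t)=\alpha|\{b:e_b\ge t\}|/L$. If $U=F_e(t)$ with $0<t\le\max_be_b$, the rejection set is $\{b:e_b\ge t\}$. A change of variables gives

$$
\mathbb E\left[\frac{I(a\in\mathcal R_{\rm LS})}{|\mathcal R_{\rm LS}|\vee1}\,\middle|\,e\right]\le\int_0^{e_a}\frac{F_e'(t)}{|\{b:e_b\ge t\}|}\,dt=\frac{\alpha e_a}{L}.
$$

Summing over $a\in\mathcal H_0$ and taking expectations proves Lemma 2.2.

For Lemma 2.3, choose $N=N_i$ in each maximum in (4). This gives $\sum_{a\in\mathcal H_0}e_a\le K(\sum_i\beta_{i,N_i})_+$, which also holds for the zero array. The right side has expectation at most $L$. ∎

### A.2 Proof of Theorem 2.1

Fix $i$ with $N=N_i\in\mathcal N$. We may assume that $N\ne\emptyset$. By (1), the vectors $Z_{k,N}$, $k\in\mathcal I_i$, are i.i.d. and independent of the groups outside $\mathcal I_i$. By (S), permuting these vectors leaves $s^{i,N}$ and $T_{i,N}$ unchanged. Hence the counts

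$$
c_k=\sum_{l\in N}I(S^{i,N}_{k,l}\ge T_{i,N}),\qquad k\in\mathcal I_i,
$$

are exchangeable. For every $j\in N$, the set $N$ is one of the candidates in (5). Therefore

$$
\sum_{j\in N}\mathbb E[e_{i,j}]\le K|\mathcal I_i|\,\mathbb E\left[\frac{c_{n+i}}{1\vee\sum_{k\in\mathcal I_i}c_k}\right]=K\,\mathbb E\left[\frac{\sum_{k\in\mathcal I_i}c_k}{1\vee\sum_{k\in\mathcal I_i}c_k}\right]\le K.
$$

Summing over $i$ and applying Lemma 2.1 or Lemma 2.2 gives the FDR bound. ∎

### A.3 Proof of Theorem 2.2

Let

$$
\Delta=\sup_{g\in\mathcal G}\Big|\frac1m\sum_iD_{i,N_i}(g)\Big|=B\max_{l\in[p]}\Big|\frac1m\sum_iD_{i,N_i}(h^l)\Big|.
$$

Put $\bar h^l(z)=m^{-1}\sum_ih^l_{N_i}(z_{N_i})\in[-1,1]$. Then

$$
\frac1m\sum_iD_{i,N_i}(h^l)=\frac1m\sum_{i=1}^mh^l_{N_i}(Z_{n+i,N_i})-\frac1n\sum_{k=1}^n\bar h^l(Z_k).
$$

By (1), this is a mean-zero sum of independent terms. Of these, $m$ have range length $2/m$ and $n$ have range length $2/n$. Thus (B2) gives $\mathbb E[\Delta]\le\delta$.

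Let $(e,f,g)$ be the maximizer, and set $\beta_{i,N}=\{1+D_{i,N}(g)\}/(1+\delta)$. Although $g$ depends on all the data,

$$
\Big(\sum_i\beta_{i,N_i}\Big)_+\le m\,\frac{1+\Delta}{1+\delta}.
$$

So $\beta$ is a budget, and (7) says that $e$ is within it. Lemmas 2.3 and 2.2 give the compound e-value property and FDR control.

The first constraint in (7) implies $F_e\le1$. Given the data, unit $(i,j)$ is therefore rejected with probability $F_e(e_{i,j})$. Choosing $N=N_i$ in (6) gives

$$
\hat\Gamma\le\frac1L\sum_{(i,j)\in\mathcal H_1}F_e(e_{i,j})+\Delta.
$$

Taking expectations yields $\mathbb E[\hat\Gamma]\le\mathrm{TD}+\delta$. ∎

### A.4 Proof of Theorem 2.3

For $a=(i,j)$, put

$$
u_a=(Z_{n+i},j),\qquad O_a=I(j\notin N_i),\qquad W_a=\frac{L\,I(a\in\mathcal R)}{|\mathcal R|\vee1}.
$$

Up to the factor $\alpha$, the $W_a$ are the compound e-values that Ignatiadis et al. (2024) associate with $\mathcal R$. They satisfy $L^{-1}\sum_aW_a\le1$. Define

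$$
w(z,j)=\frac1m\sum_{i=1}^m\mathbb E[W_{i,j}\mid Z_{n+i}=z].
$$

This function depends only on the law of the data and the procedure, and hence not on $\xi$. Under $\xi$, the conditional mean of $O_a$ given the data and the procedure's randomization is $1-\ell_\xi(u_a)$. Thus, for bounded $\psi$,

$$
\frac1L\sum_a\mathbb E[W_a\psi(u_a)]=\int w\psi\,d\mu,\qquad \frac1L\sum_a\mathbb E_\xi[W_aO_a\psi(u_a)]=\int w(1-\ell_\xi)\psi\,d\mu. \tag{10}
$$

Taking $\psi=1$ shows that $\int w\,d\mu\le1$ and $\int w\ell_\xi\,d\mu=\mathrm{FDR}_\xi(\mathcal R)$. The latter is at most $\alpha$, by validity conditionally on the inlier sets. Hence $w\in\mathcal W$.

Fix $\xi$ and write $w_a=w(u_a)$. We have $I(a\in\mathcal R)=L^{-1}\sum_bW_a\wedge W_b$, and

$$
W_a\wedge W_b\le W_aI(w_b\ge w_a)+W_bI(w_a>w_b).
$$

For $t\ge0$, define

$$
\hat Q(t)=\frac1L\sum_bI(w_b\ge t),\qquad \hat Q_1(t)=\frac1L\sum_bO_bI(w_b>t),
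$$

and let $Q(t)$ and $Q_1(t)$ be their expectations. Multiply the preceding inequality by $O_a/L^2$, sum over $a$ and $b$, and exchange the two indices in the second term. This gives

$$
\begin{aligned}
\frac{|\mathcal R\cap\mathcal H_1|}L&\le\frac1L\sum_aW_a\{O_a\hat Q(w_a)+\hat Q_1(w_a)\}\\
&\le\frac1L\sum_aW_a\{O_aQ(w_a)+Q_1(w_a)\}+\|\hat Q-Q\|_\infty+\|\hat Q_1-Q_1\|_\infty .
\end{aligned}
$$

By (10), the first term has expectation $\int w\{(1-\ell_\xi)Q(w)+Q_1(w)\}\,d\mu$. Exchanging the integration variables in the part containing $Q_1$ turns this into

$$
\iint\{1-\ell_\xi(u)\}\Big[w(u)I\{w(u')\ge w(u)\}+w(u')I\{w(u)>w(u')\}\Big]\mu(du)\mu(du')=\Phi(w,\xi).
$$

For fixed $j$, each of the sequences $(w_{i,j})_{i\in[m]}$ and $(O_{i,j}w_{i,j})_{i\in[m]}$ is i.i.d. The functions $\hat Q$ and $\hat Q_1$ are averages over $j$ of their empirical tail functions. By the triangle inequality and (B3), each supremum norm has mean at most $\sqrt{\pi/(2m)}$. Adding the two errors proves the theorem. ∎

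### A.5 Proof of Lemma 2.4

Let $\mathcal K$ be the set of $\xi\in L^2(M)^{\mathcal N}$ with $\xi_N\ge0$ and $\sum_N\xi_N=1$. It is closed, bounded and convex, and hence weakly compact. Define

$$
\Lambda(\xi,g)=\int w\ell_\xi\,d\mu-\sum_{N\in\mathcal N}\int\xi_N(z)\{g_N(z_N)-P_Ng_N\}\,M(dz).
$$

Pointwise maximization over $N$ gives $\sup_{\xi\in\mathcal K}\Lambda(\xi,g)=H(w,g)$. For $\xi\in\Xi$, the sum vanishes by (8). Thus $H(w,g)\ge V(w)$.

Conversely, suppose that the sum vanishes for all $g\in\mathcal G_\infty$. For each $N$, the finite measures

$$
E\mapsto\int\xi_N(z)I(z_N\in E)\,M(dz)\qquad\text{and}\qquad E\mapsto P_N(E)\int\xi_N\,dM
$$

then agree on a generating $\pi$-system that contains $\mathcal X^N$. They are therefore equal, and $\xi\in\Xi$. Since $\mathcal G_\infty$ is a vector space, $\inf_{g\in\mathcal G_\infty}\Lambda(\xi,g)$ equals $\int w\ell_\xi\,d\mu$ on $\Xi$ and $-\infty$ elsewhere.

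The theorem of Sion (1958) allows the supremum and infimum to be exchanged for a separately affine and separately continuous function on a product of convex sets, one of which is compact. It applies here with the weak topology on $\mathcal K$ and the supremum norm on $\mathcal G_\infty$. Hence

$$
\inf_{g\in\mathcal G_\infty}H(w,g)=\sup_{\xi\in\mathcal K}\inf_{g\in\mathcal G_\infty}\Lambda(\xi,g)=V(w).
$$

The last assertion follows by applying this identity to $\phi_w$, because $\inf_\xi\Phi(w,\xi)=\int\phi_w\,d\mu-V(\phi_w)$. ∎

### A.6 Proof of Theorem 2.4

**Part (a).** Let $\hat\mu$, $\hat H$, $\hat\phi_w$ and $\hat J$ be obtained by replacing $P$ and $M$ with the empirical laws of the reference and test groups. Abbreviate $J=J(w,f)$ and $\hat J=\hat J(w,f)$. Set

$$
\kappa=\max\Big\{1,\ \int w\,d\hat\mu,\ \hat H(w/\alpha,g)\Big\},\qquad \lambda=\frac1{(1+\delta)\kappa},\qquad e_{i,j}=\frac{\lambda\,w(Z_{n+i},j)}\alpha .
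$$

Consider this array with the witnesses $\lambda f$ and $g/\kappa$, which both lie in $\mathcal G$. The first constraint in (7) holds because $\lambda\int w\,d\hat\mu\le1$. The left side of the second constraint is

$$
\frac m{1+\delta}\Big\{\frac{\hat H(w/\alpha,g)}\kappa-1\Big\}\le0.
$$

The triple is thus feasible. Since $F_e(e_{i,j})=\lambda\hat\phi_w(Z_{n+i},j)$, its objective value is $\lambda\hat J$.

We have $\phi_w\le1$, and $H(\phi_w,f)\ge0$ by Lemma 2.4, so $J\le1$. Also $1-\lambda\le\delta+(\kappa-1)$. Consequently,

$$
\hat\Gamma\ge\lambda\hat J\ge J-\delta-(\kappa-1)-|\hat J-J|. \tag{11}
$$

It remains to bound the last two terms. Let $v$ be a fixed function with values in $[0,c]$, and let $g'\in\mathcal G$. Replacing the empirical reference means in $\hat H(v,g')$ by the true means changes it by at most the largest of their $|\mathcal N|\le2^K$ errors. What remains is an i.i.d. average with mean $H(v,g')$ and terms in $[-2B,c+2B]$. By (B1) and (B2),

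$$
\mathbb E|\hat H(v,g')-H(v,g')|\le\frac{c+4B}{2\sqrt m}+B\sqrt{\frac{2(K+1)\log2}n}\le\Big(\frac c2+4B\sqrt K\Big)\rho. \tag{12}
$$

The hypotheses on $w$ and $g$ imply

$$
\kappa-1\le\Big|\int w\,d(\hat\mu-\mu)\Big|+|\hat H(w/\alpha,g)-H(w/\alpha,g)|.
$$

Hence $\mathbb E[\kappa-1]\le(A/\alpha+4B\sqrt K)\rho$.

Next, $\|\hat\phi_w-\phi_w\|_\infty\le\int_0^A|\hat\mu(w>t)-\mu(w>t)|\,dt$, which has mean at most $A\rho/2$ by (B1). Moreover,

$$
|\hat J-J|\le2\|\hat\phi_w-\phi_w\|_\infty+\Big|\int\phi_w\,d(\hat\mu-\mu)\Big|+|\hat H(\phi_w,f)-H(\phi_w,f)|.
$$

Since $0\le\phi_w\le A$, (B1) and (12) give $\mathbb E|\hat J-J|\le(2A+4B\sqrt K)\rho$. Substituting into (11), we obtain

$$
\mathbb E[\hat\Gamma]\ge J-\delta-(3A/\alpha+8B\sqrt K)\rho.
$$

Theorem 2.2, applied conditionally on the inlier sets, gives $\mathrm{TD}_\xi\ge\mathbb E[\hat\Gamma]-\delta$ for every $\xi\in\Xi$. This proves (a).

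**Part (b).** Fix $\eta\in(0,1)$ and choose $w\in\mathcal W$ with $\inf_\xi\Phi(w,\xi)\ge\Gamma-\eta$. Put $w'=(1-\eta)(w\wedge A)$, with $A$ so large that $\int|w-w'|\,d\mu\le2\eta$. Then $|\Phi(w,\xi)-\Phi(w',\xi)|\le4\eta$ for all $\xi$. We also have $\int w'\,d\mu\le1$ and $V(w'/\alpha)\le1-\eta$.

By Lemma 2.4, there are $f,g\in\mathcal G_\infty$ with

$$
H(w'/\alpha,g)\le1\qquad\text{and}\qquad J(w',f)\ge\Gamma-6\eta.
$$

These are finite linear combinations of dictionary elements, so they belong to $\mathcal G$ once $n\wedge m$ is large. Since $\delta\to0$ and $B\rho\to0$, part (a) gives a lower limit of at least $\Gamma-6\eta$. Now let $\eta\downarrow0$. The matching upper limit follows from Theorems 2.2 and 2.3. ∎

### A.7 Proof of Proposition 3.1

We first recall the three procedures for a fixed score. Let $c_k(t)=\sum_lI(S_{k,l}\ge t)$, $c(t)=\sum_{k\in\mathcal I}c_k(t)$ and $\nu=|\mathcal I|+1$. Each procedure applies eBH or U-eBH to

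$$
e_{i,j}=\frac{K\nu\,I(S_{n+i,j}\ge T_i^+)}{c(T_i^-)+c_{n+i}(T_i^-)+\epsilon},\qquad T_i^\pm=\inf\Big\{t\ge T_{\min}:\frac{m-1}\nu\,\frac{q_i^\pm(t)}{1\vee\sum_{k\in[m]\setminus\{i\}}c_{n+k}(t)}\le\tilde\alpha\Big\}.
$$

Here $q_i^+=c+c_{n+i}+\epsilon$. In the split regime $q_i^-=c$, and in the other two regimes $q_i^-=c+c_{n+i}$.

For two inliers of one group, $\mathbb E\exp(-\|Y_{k,j}-Y_{k,l}\|^2/2)=3^{-15}$. Let $\Omega$ be the event that, in every test group, the sum of these terms over the 28 inlier pairs is less than $1/2$. Markov's inequality and a union bound give

$$
\mathbb P(\Omega^c)\le150\cdot56\cdot3^{-15}<0.001.
$$

Fix a realization of the reference groups and test inliers in $\Omega$, and let $\|x^\circ\|\to\infty$. Eventually every test inlier has $\hat f_j<2$, whereas both stuck units have $\hat f_j\ge2$. Each test center then averages between five and ten units, including both stuck units. It equals $\gamma x^\circ+O(1)$ with $1/5\le\gamma\le2/5$. Hence all test scores tend to infinity.

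Choose $t_0$ above $T_{\min}$ and all calibration scores. Once all test scores exceed $t_0$, the ratio defining $T_i^+$ equals $11/(10\nu)\le0.09$ at $t_0$. Thus $T_i^-\le T_i^+\le t_0$.

Every $t$ in the set defining $T_i^-$ satisfies $c(t)\le\tilde\alpha K\nu=0.9\nu$. The calibration scores are almost surely distinct, because for each choice of retained units the difference of two scores is a nonzero polynomial in variables with a joint density. Passing to the infimum therefore adds at most one to the count, and $c(T_i^-)\le0.9\nu+1$. Since $\nu\ge120$,

$$
e_{i,j}\ge\frac{10\nu}{0.9\nu+12}\ge10=\frac1\alpha\qquad\text{for all }(i,j).
$$

All units are rejected, so the false discovery proportion is $0.8$. By Fatou's lemma, the lower limit of the FDR is at least $0.8\cdot0.999>0.79$. ∎

### A.8 Proof of Proposition 3.2

(a) Let $(i,j)$ be an outlier, and let $N\in\mathcal N_r$ contain $j$. Since $|N|\ge K-r>r$, the set $N$ also contains an inlier. On the stated event, $\operatorname{diam}(Z_{n+i,N})$ strictly exceeds $\operatorname{diam}(Z_{k,N})$ for all $k\in[n]$. The corresponding ratio in (5) is then $K(n+1)/|N|\ge n+1$. Thus every outlier has $e_{i,j}\ge n+1\ge L/(\alpha|\mathcal H_1|)$, and eBH rejects them all.

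(b) Exchange the roles of $P_0$ and $P_1$ in every test group. The law of the data is unchanged, and we obtain an instance of (1) with inlier sets $[K]\setminus N_i\in\mathcal N$. The false discovery proportions under the two labelings add up to $I(\mathcal R\ne\emptyset)$. Each has expectation at most $\alpha$, so $\mathbb P(\mathcal R\neq\emptyset)\le2\alpha$. ∎
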